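\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof of the Recovery Theorem for Mixed Dimension Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixed dimension embeddings give frequently queried objects longer vectors than rare ones. The main theorem of Ginart et al.\ says that such a layer, trained by stochastic gradient descent (SGD), recovers a block matrix from $C\max_{ij}(r_{ij}/\Pi_{ij})\,n\log n$ samples, and it gives a lower bound for methods that ignore popularity. Its proof invokes the long analysis of SGD by Sun and Luo. We give a short proof whose only outside inputs are three general concentration inequalities. The key observation is that the squared length of an embedding vector grows at most linearly in training time, while the error decays exponentially. The proof therefore needs no regularizer, repeated projection or leave-one-out sequence. We also correct the statement of the lower bound, and derive the optimal dimensions in a few lines.
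\end{abstract}

\section{Introduction}

Embedding tables account for most of the memory in a recommendation model, and their rows are queried at very different rates. Ginart, Naumov, Mudigere, Yang and Zou \cite{ginart} proposed mixed dimension (MD) layers, which spend parameters according to popularity. Their main theorem \cite[Thm.~IV.1]{ginart} supports this design in a matrix completion model.

The substance of that theorem is that SGD completes a single low-rank block, a fact imported from \cite{sun}. The obstacle to proving it is that a few embedding vectors might become very long. Earlier proofs prevent this with a penalty or a projection, or exclude it with an auxiliary trajectory for every row and column. We let the vectors grow. If an entry $m$ is currently predicted as $y$, its gradient step changes the squared lengths of the two vectors involved at a rate proportional to
\begin{equation}\label{eq:key}
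y(m-y)\le m^2/4 .
\end{equation}
The right side does not depend on the iterate, so squared lengths grow at most linearly in time. Convergence takes time $O(\log n)$, and $O(\log n)$ observations per row are enough to tolerate that much growth.

Section II gives the model and earlier work, Section III the training procedure, and Section IV the theorems. All proofs are in the Appendix.

\textbf{Summary of Contributions:}

\textbf{(1)} We prove the recovery guarantee by one induction built on \eqref{eq:key}. It covers SGD with norm penalties, as assumed in \cite{ginart}, and SGD with no penalty at all.

\textbf{(2)} We show that the lower bound is false as printed, and prove its intended form directly.

\textbf{(3)} We obtain the optimal dimensions of \cite[Thm.~IV.2]{ginart} by sorting.

\section{Background \& Problem Formulation}

The target $M\in\mathbb R^{n\times m}$, $n\ge m$, has rank $r\ge1$. Its blocks $M^{(ij)}\in\mathbb R^{n_i\times m_j}$ have ranks $r_{ij}$. As in \cite{ginart}, all $n_i$ and $m_j$ are $\Theta(n)$, and the nonzero blocks have bounded incoherence and condition number.

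\textbf{Definition: Block-wise Bernoulli sampling.} \emph{Let $\Pi_{ij}>0$ sum to $1$. The observed set $\Omega$ contains each position of block $(i,j)$ independently with probability $p_{ij}=N\Pi_{ij}/(n_im_j)\le1$.}

A \emph{popularity-agnostic} algorithm minimizes the squared error on $\Omega$ over a class that contains all rank-$r$ matrices. It identifies $M$ only if no other rank-$r$ matrix fits the observations.

\textbf{Related Works.} The closest result is that of Sun and Luo \cite{sun}. It treats SGD on a fixed sample, using two kinds of penalty and a perturbation analysis adapted to them. Shorter arguments are known for other statements. Chen and Wainwright \cite{cw} and Zheng and Lafferty \cite{zl} analyze full gradient descent with a projection at every step, and \cite{zl} adds a term that balances the factors. Chen and Li \cite{cl} study the local minima of a penalized objective. Unpenalized gradient descent is handled by leave-one-out sequences in \cite{ma,cll}, and SGD on fresh samples in \cite{jin}. Recently Cai, Lu and You \cite{cai} and Hariri \cite{hariri} obtained nearly optimal and optimal sample sizes at all ranks. They use multiscale algorithms other than SGD, with considerably longer proofs.

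We borrow several ideas. Correlating the gradient with the direction to a nearby solution follows \cite{sun,cw,zl}, and Lemma~\ref{lem:near} is a weak form of a perturbation result in \cite{sun}. The tangent-space estimate is due to Cand\`es and Recht \cite{cr}, and its proof by matrix concentration follows \cite{recht}. Edge counts in small sets, and the splitting of sums into light and heavy parts, are standard for sparse random graphs \cite{fo,kmo}. The lower bound uses the obstruction of Cand\`es and Tao \cite{ct}. What we have not seen before is the use of \eqref{eq:key}, row by row, in place of all other control of the row norms during training.

\section{Training the Mixed Dimension Layer}

As in \cite{ginart}, each block is factored separately at its own rank. A row in block row $i$ concatenates its vectors from the blocks $(i,\cdot)$, and a column in block column $j$ does the same for the blocks $(\cdot,j)$. Fixed projections give each block its own $r_{ij}$ coordinates of the base space. The row and the column then share only the coordinates of block $(i,j)$, so the layer represents $M$ once every block is factored exactly. The base dimension is $\sum r_{ij}$, which equals $r$ under the rank additivity assumed in \cite{ginart}.

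For the rest of this section, $M$ is a single block of rank $r$, sampled at rate $p$, with $n$ rows and columns \emph{in total}. Scale it so that $\sigma_r=1$ and $\sigma_1=\kappa$. Incoherence means that the rows of its two $r$-column singular vector matrices have squared norm at most $\mu r/n$.

A \emph{clipping} projects one row of a factor onto a centered ball of radius at least $2\sqrt{\mu r\kappa/n}$, or a whole factor onto a centered Frobenius ball of radius at least $2\sqrt{r\kappa}$. Fix $\beta\ge2\sqrt{\mu r\kappa/n}$.

\medskip\noindent\textbf{Algorithm 1: SGD on one block.}
\begin{enumerate}
\item Let $\hat M=F\Sigma G^T$ be the rank-$r$ truncated SVD of $p^{-1}\mathcal P_\Omega(M)$, where $\mathcal P_\Omega$ zeroes the unobserved entries. Put $\hat Z=(F\Sigma^{1/2},G\Sigma^{1/2})$. Clip its rows to norm at most $\beta$ to obtain $Z_0=(X_0,Y_0)$.
\item In epoch $k=0,1,\dots$, visit the pairs $(u,v)\in\Omega$ in any order, and update the rows $x_u,y_v$ of the factors by
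\[
x_u\gets x_u-\tfrac{\eta_k}{p}(\ip{x_u}{y_v}-M_{uv})\,y_v,\qquad
y_v\gets y_v-\tfrac{\eta_k}{p}(\ip{x_u}{y_v}-M_{uv})\,x_u .
\]
\item Optionally, end the epoch with any clippings. Call the result $Z_{k+1}=(X_{k+1},Y_{k+1})$.
\end{enumerate}

Step 3 is there only to include the penalized method of \cite{sun}. Its penalties have the form $\rho(\|w\|^2/R^2-1)_+^2$, where $w$ is a row or a factor and $R^2$ is a large constant times $\mu r^2\kappa/n$ or $r\kappa$, respectively. A sufficiently small gradient step on such a term fixes $w$ if $\|w\|\le R$. Otherwise it shrinks $w$ radially without crossing the sphere of radius $R$. In both cases it is a clipping.

\begin{proposition}\label{prop:one}
Put $\nu=4\mu r\kappa^2$ and $b=\max\{\nu,n\beta^2\}$. There is a universal constant $C_0$ such that, if
\[
np\ge C_0(\nu\log n+r\nu b^2),
\]
then with probability at least $1-n^{-4}$ every run of Algorithm 1 with $0<\eta_k\le n^{-C_0}$ satisfies
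\[
\|X_kY_k^T-M\|_F\le e^{-t_k/200}\quad\text{for all }k,\qquad\text{where } t_k=\textstyle\sum_{l<k}\eta_l .
\]
\end{proposition}

The term $\mu r\kappa^2\log n$ is the same as in \cite{sun}. For the smallest $\beta$, the term without a logarithm is of order $\mu^3r^4\kappa^6$, against $\mu^2r^7\kappa^6$ in \cite{sun}. We do not optimize the step size.

From now on, \emph{MD factorization with SGD} means Algorithm 1 on every nonzero block, with steps as in Proposition~\ref{prop:one}, $\sum_k\eta_k=\infty$, and $\beta^2=O(\mu r^2\kappa/n)$.

\section{Theoretical Framework}

\subsection{Recovery in the Data-Limited Regime}

We return to the whole matrix. Let
\[
\bar\varepsilon=\min\Big\{\min_i\sum_j\Pi_{ij},\ \min_j\sum_i\Pi_{ij}\Big\}
\]
be the share of the samples that falls in the rarest block row or block column.

\begin{theorem}\label{thm:main}
Let $M$ be observed under block-wise Bernoulli sampling.

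(1) Suppose $N=o(\frac{r}{\bar\varepsilon}n\log n)$ and $r$ is bounded. More generally, allow $r\le n/\log n$ if the row space and the column space of $M$ each contain a nonzero vector with $O(n/r)$ nonzero entries. Then a popularity-agnostic algorithm identifies $M$ with probability $o(1)$. No tie-breaking rule helps: every algorithm succeeds with probability $o(1)$ on some rank-$r$ matrix arbitrarily close to $M$.

(2) Suppose the $r_{ij}$ are bounded, or more generally $r_{ij}^5=O(\log n)$. There is a constant $C$, independent of $n$ and $\Pi$, such that if
\[
N\ge C\Big(\max_{ij}\frac{r_{ij}}{\Pi_{ij}}\Big)n\log n,
\]
then MD factorization with SGD converges to $M$ with probability $1-O(n^{-4})$.
\end{theorem}

\textbf{Relation to the printed statement.} Part (2) is that of \cite{ginart}, with its rank hypothesis made explicit. The proof there absorbs the ranks into $C$, and the bound it quotes has order $r_{ij}n\log n$ only when $r_{ij}^6=O(\log n)$. Our range contains that one. For larger ranks, Proposition~\ref{prop:one} applies with its additional polynomial term.

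Part (1) needs two corrections. First, the printed statement uses a per-row rate $\varepsilon=\Theta(\bar\varepsilon/n)$ in place of $\bar\varepsilon$. A fully observed square matrix, with $N=n^2$ and $\varepsilon=1/n$, would then be a counterexample. The asymptotic proof in \cite{ginart} treats $N\varepsilon$ as the number of samples in the rarest block row, so $\bar\varepsilon$ is what is meant. Second, the claim cannot hold for all ranks: full observation is again a counterexample when $r\approx n/\sqrt{\log n}$. For growing rank, the bound that \cite{ginart} cites from \cite{ct} concerns worst-case matrices, and part (1) covers that reading too.

\textbf{Worst-case example.} Prescribe any block ranks with sum $r\le n/\log n$. In block $(i,j)$ place $r_{ij}$ equal all-ones squares of side $\Theta(n/r_{ij})$, so that no two squares in $M$ share a row or a column. The matrix is rank additive, and its nonzero blocks have bounded incoherence and condition number $1$. A block of largest rank supplies the sparse vectors required in part (1).

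\subsection{Optimal Dimensions in the Memory-Limited Regime}

Now let $M$ be known, and factor block $(i,j)$ at dimension $d_{ij}$, with the fixed projections of Section III. Put $\gamma_{ij}=n_i+m_j$ and $\omega_{ij}=\Pi_{ij}/(n_im_j)$. Let $g_{ij}$ equal the $k$-th singular value of the block on $[k-1,k)$, and $0$ beyond its rank. By the Eckart--Young theorem, the least popularity-weighted squared error is
\[
\mathcal L(d)=\sum_{ij}\omega_{ij}\int_{d_{ij}}^\infty g_{ij}^2 .
\]
The relaxation in \cite{ginart} minimizes $\mathcal L$ over real $d_{ij}\ge0$ with $\sum\gamma_{ij}d_{ij}\le B$. Since $g$ is a step function, we write $d\in g^{-1}(y)$ to mean that $g\ge y$ on $[0,d)$ and $g\le y$ on $(d,\infty)$.

\begin{theorem}\label{thm:dim}
If $0<B<\sum\gamma_{ij}r_{ij}$, there are $\lambda>0$ and $d^*$ with
\[
d^*_{ij}\in g_{ij}^{-1}\Big(\sqrt{\lambda(n_i+m_j)n_im_j/\Pi_{ij}}\Big),\qquad \sum_{ij}\gamma_{ij}d^*_{ij}=B,
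\]
and every such $d^*$ is optimal. The row and column embeddings then have dimensions $\sum_jd^*_{ij}$ and $\sum_id^*_{ij}$.
\end{theorem}

\section{Conclusion}

The recovery guarantee for MD embeddings does not require keeping the embedding vectors uniformly short. Their growth is slow for a deterministic reason, and a sparse random sample tolerates it until the error is negligible. In particular, after initialization the guarantee holds without any norm penalty.

\appendix
\section*{Theoretical Details}

Parts A--C prove Proposition~\ref{prop:one}, in its notation and under its hypothesis. Parts D and E prove the two theorems.

\subsection{Properties of the Sample}

We use three standard inequalities.
\begin{itemize}
\item \emph{Chernoff.} A sum $S$ of independent variables in $[0,h]$ satisfies $\Pr[S\ge t]\le(e\,\mathbb ES/t)^{t/h}$ for $t>0$.
\item \emph{Matrix Chernoff} \cite[Thm.~1.1]{tropp}. Let $S$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $h$, with $\mathbb ES=I$. Then $\Pr[\lambda_{\min}(S)\le\frac12]\le de^{-1/(8h)}$.
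\item \emph{Spectral norm} \cite[Cor.~3.12, Rem.~3.13]{bvh}. Let $H$ be symmetric and $n\times n$, with independent centered entries on and above the diagonal, $|H_{uv}|\le h$, and $\sum_v\mathbb EH_{uv}^2\le\sigma^2$ for all $u$. Then $\Pr[\|H\|\ge5\sigma+t]\le ne^{-c_1t^2/h^2}$ for $t\ge0$, where $c_1>0$ is universal.
\end{itemize}

View $\Omega$ as a bipartite graph on $n$ vertices, where the edge $u\sim v$ carries the value $M_{uv}$. Put $\ip{H}{H'}_\Omega=p^{-1}\sum_{\Omega}H_{uv}H'_{uv}$, with seminorm $\|\cdot\|_\Omega$. Let $T$ be the space of all matrices $HM+MH'$.

\begin{lemma}\label{lem:sample}
With probability at least $1-n^{-4}$:
\begin{enumerate}
\item[(a)] every vertex $v$ has degree at most $4np$, and $p^{-1}\sum_{u\sim v}M_{uv}^2\le\nu/n$;
\item[(b)] $\|L\|_\Omega^2\ge\frac12\|L\|_F^2$ for all $L\in T$;
\item[(c)] $\|\hat M-M\|_F\le17\sqrt{r\nu/(np)}$;
\item[(d)] every set of $s$ vertices spans at most $(20+3p\sqrt{ns})\,s$ edges.
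\end{enumerate}
\end{lemma}

\begin{proof}
By incoherence, $|M_{uv}|\le\nu/n$, and every row and column of $M$ has squared norm at most $\nu/(4n)$.

(a) By Chernoff, each bound fails at a given vertex with probability at most $(e/4)^{np/\nu}$.

(b) The projection of a matrix unit onto $T$ has squared norm at most $2\mu r/n\le\nu/n$. So the form $\|\cdot\|_\Omega^2$ on $T$ is a sum of independent rank-one forms of norm at most $\nu/(np)$, and its mean is $\|\cdot\|_F^2$. Apply matrix Chernoff.

(c) Let $H=p^{-1}\mathcal P_\Omega(M)-M$. Apply the spectral norm bound to $\left(\begin{smallmatrix}0&H\\H^T&0\end{smallmatrix}\right)$ with $\sigma^2=t^2=h=\nu/(np)$. This gives $\|H\|\le6\sqrt{\nu/(np)}$, except with probability $ne^{-c_1np/\nu}$. The matrix $\hat M-M$ has rank at most $2r$ and norm at most $2\|H\|$, and (c) follows.

As $np/\nu\ge C_0\log n$, these three failure probabilities sum to at most $n^{-5}$.

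(d) Put $\theta=20+3p\sqrt{ns}$. A given $s$-set contains at most $s^2/4$ possible edges, so it fails with probability at most $(ps/\theta)^{\theta s}\le(s/9n)^{10s}$. There are at most $(9n/s)^s$ such sets. Finally, $\sum_{s=1}^n(s/9n)^{9s}\le n^{-8}$, since the first term is the largest.
\end{proof}

Everything from here to the end of Part C is deterministic, given (a)--(d).

\subsection{Two Deterministic Estimates}

\begin{lemma}\label{lem:quartic}
If $0\le a_v\le A$ and $\sum_va_v=\Delta^2$, then
\[
p^{-1}\sum_{(u,v)\in\Omega}a_ua_v\le\big(4\cdot10^{-4}+20A/p+300\,nA\Delta\big)\Delta^2 .
\]
\end{lemma}

\begin{proof}
Let $\tau=10^{-4}/n$ and $S=\{v:a_v>\tau\}$. An edge not contained in $S$ has $a_ua_v\le\tau(a_u+a_v)$. By (a), these edges contribute at most $4np\tau\Delta^2$ to the sum.

Since $|S|\le10^4n\Delta^2$, (d) shows that every $S'\subseteq S$ spans $e(S')\le\theta|S'|$ edges, where $\theta=20+300np\Delta$. So the edges inside $S$ contribute at most
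\[
A\sum_{\text{edges in }S}\min(a_u,a_v)=A\int_0^\infty e(\{v\in S:a_v>y\})\,dy\le A\theta\Delta^2.\qedhere
\]
\end{proof}

Regard a pair $Z=(X,Y)$ as an $n\times r$ matrix with rows $z_v$. Let $\mathcal F$ be the closed set of pairs $(U,V)$ with $UV^T=M$. Distances are in the Frobenius norm.

\begin{lemma}\label{lem:near}
If $\sigma_r(X),\sigma_r(Y)\ge\frac34$ and $R=XY^T-M$ has $\|R\|_F\le\frac1{10}$, then $\operatorname{dist}(Z,\mathcal F)\le3\|R\|_F$.
\end{lemma}

\begin{proof}
Put $U=MY(Y^TY)^{-1}=X-RY(Y^TY)^{-1}$. Then $\|U-X\|_F\le\frac43\|R\|_F$, so $\sigma_r(U)\ge\frac35$. Hence $U$ spans the column space of $M$, and $V^T=U^+M$ satisfies $UV^T=M$, where $U^+$ is the pseudoinverse. If $P$ projects onto the column space of $Y$, then
\[
V^T-Y^T=U^+(M-UY^T)=U^+M(I-P)=-U^+R(I-P).
\]
So $\|V-Y\|_F\le\frac53\|R\|_F$.
\end{proof}

\subsection{Convergence of SGD on One Block}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
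Let $\delta=c/b$. We choose the universal constant $c$ small, and then $C_0$ large.

\emph{Initialization.} By (c), $\|\hat M-M\|_F\le\delta/3$. Let $\mathcal B$ be the ball of radius $\frac15$ around $\hat Z$. By Weyl's inequality, both factors of any point of $\mathcal B$ have all singular values in $[\frac34,2\sqrt\kappa]$.

For $(U,V)\in\mathcal F\cap\mathcal B$, the columns of $U$ and $V$ lie in the singular spaces of $M$. So their rows have squared norm at most $4\mu r\kappa/n\le b/n$, and $\|U\|_F^2,\|V\|_F^2\le4r\kappa$. Thus \emph{a clipping increases neither a row norm nor the distance to any point of $\mathcal F\cap\mathcal B$}.

Lemma~\ref{lem:near} gives $Z^\circ\in\mathcal F$ within $\delta$ of $\hat Z$, and hence within $\delta$ of $Z_0$. We prove by induction that
\begin{equation}\label{eq:ind}
\max_v\|(Z_k)_v\|^2\le\frac{b+\nu t_k}{n},\qquad
\operatorname{dist}(Z_k,\mathcal F)\le\delta e^{-t_k/200},\qquad
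\|Z_k-Z^\circ\|_F\le\tfrac1{10}.
\end{equation}
This holds for $k=0$. Assume it up to $k$, and drop the index. Let $K=(b+\nu t)/n$, let $Z^*=(U,V)$ be a point of $\mathcal F$ nearest to $Z$, and let $\Delta=\|Z-Z^*\|_F$. Both $Z$ and $Z^*$ lie in $\mathcal B$, and their rows have squared norm at most $K$. Decay outweighs growth:
\begin{equation}\label{eq:race}
nK\Delta\le c(1+t)e^{-t/200}\le400c\,e^{-t/400}.
\end{equation}
Let $Z'$ be the point reached after the pass through $\Omega$. In view of the remark on clippings, it suffices to estimate the rows of $Z'$ and its distances to $Z^*$ and $Z^\circ$.

\emph{A pass is nearly a gradient step.} Let $R=XY^T-M$ and $f(Z)=\frac12\|R\|_\Omega^2$. The pass makes at most $n^2$ updates, each subtracting $\eta$ times a vector field. These fields sum to $\nabla f$ and vanish at $Z^*$. Within distance $1$ of $\hat Z$ they are $\Lambda$-Lipschitz with $\Lambda=n^{O(1)}$, since $\kappa,1/p\le n$. As $\eta n^2\Lambda\le1$, the pass stays within $(1+\eta\Lambda)^{n^2}\Delta\le3\Delta$ of $Z^*$, and hence within $3n^2\Lambda\eta\Delta$ of $Z$. Therefore
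\[
Z'=Z-\eta\nabla f(Z)+O_n(\eta^2\Delta),\qquad \nabla f(Z)=O_n(\Delta),
\]
where $O_n$ hides a factor $n^{O(1)}$. The bound $\eta\le n^{-C_0}$ absorbs all second-order terms below.

\emph{Rows grow slowly.} Row $v$ of the gradient is $\nabla_vf=p^{-1}\sum_{u\sim v}R_{uv}z_u$. By \eqref{eq:key} and (a),
\[
-2\ip{\nabla_vf}{z_v}=\frac2p\sum_{u\sim v}\ip{z_u}{z_v}\big(M_{uv}-\ip{z_u}{z_v}\big)\le\frac1{2p}\sum_{u\sim v}M_{uv}^2\le\frac{\nu}{2n}.
\]
So $\|z_v'\|^2\le\|z_v\|^2+\eta\nu/n$, which gives the first part of \eqref{eq:ind}.

\emph{The error contracts.} Write $(D,E)=Z-Z^*$. Then $R=L+Q$, where $L=DV^T+UE^T\in T$ and $Q=DE^T$. Since $DY^T+XE^T=L+2Q$,
\begin{equation}\label{eq:corr}
\ip{\nabla f(Z)}{Z-Z^*}=\ip{L+Q}{L+2Q}_\Omega\ge\tfrac12\|L\|_\Omega^2-\tfrac52\|Q\|_\Omega^2 .
\end{equation}
We have $\|R\|_F\ge\Delta/3$, by Lemma~\ref{lem:near} if $\|R\|_F\le\frac1{10}$, and because $\Delta\le\delta$ otherwise. So $\|L\|_F\ge\Delta/3-\Delta^2/2\ge\Delta/4$, and (b) gives $\|L\|_\Omega^2\ge\Delta^2/32$.

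For $Q$, put $a_v=\|z_v-z_v^*\|^2$. Then $Q_{uv}^2\le a_ua_v$ and $a_v\le A:=\min\{4K,\Delta^2\}$. By \eqref{eq:race}, $nA\Delta\le1600c$. Moreover $A/p\le400/C_0$ at all times:
\begin{itemize}
\item if $t\le100\log n$, then $A/p\le4(b+100\nu\log n)/(np)$;
\item if $t\ge100\log n$, then $A/p\le\Delta^2/p\le1/(np)$.
\end{itemize}
Lemma~\ref{lem:quartic} now gives $\|Q\|_\Omega^2\le\Delta^2/500$, so \eqref{eq:corr} is at least $\Delta^2/100$. Hence
\[
\|Z'-Z^*\|_F^2\le\big(1-\eta/50+O_n(\eta^2)\big)\Delta^2\le e^{-\eta/100}\Delta^2,
\]
which gives the second part of \eqref{eq:ind}.

\emph{The iterates stay near $Z^\circ$.} From $R=DY^T+UE^T$ we get $|R_{uv}|\le\sqrt K(\sqrt{a_u}+\sqrt{a_v})$. Therefore $\|\nabla_vf\|\le\frac Kp\sum_{u\sim v}(\sqrt{a_u}+\sqrt{a_v})$. Cauchy--Schwarz and the degree bound give $\|\nabla f\|_F\le8nK\Delta$. So the epoch increases the distance to $Z^\circ$ by at most $9\eta\,nK\Delta$. Summing over the epochs so far and using \eqref{eq:race},
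\[
\|Z_{k+1}-Z^\circ\|_F\le\delta+3600c\sum_{l\le k}\eta_le^{-t_l/400}\le\delta+7200c\int_0^\infty e^{-s/400}ds\le\tfrac1{10}.
\]
This completes the induction. Finally, $\|R\|_F=\|DY^T+UE^T\|_F\le4\sqrt\kappa\,\Delta\le e^{-t/200}$.
\end{proof}

\subsection{Data-Limited Regime}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) After transposing if necessary, $\bar\varepsilon$ is attained by a block row. It has $\Theta(n)$ rows, and each of its entries is observed with probability at most $q=O(N\bar\varepsilon/n^2)=o(r\log n/n)=o(1)$.

Take $w\ne0$ in the row space of $M$ with $O(n/r)$ nonzero entries. For bounded $r$, any nonzero vector of the row space will do. Call a row \emph{blind} if it has no observation in the support of $w$. The rows of the rarest block row are blind independently, each with probability at least $(1-q)^{O(n/r)}=n^{-o(1)}$. By Chebyshev's inequality, at least $\sqrt n$ rows are blind with probability $1-o(1)$.

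For all small $s>0$, the matrices $M+s\xi w^T$ with entries of $\xi$ in $\{-1,0,1\}$ have rank exactly $r$. Their rows lie in the row space of $M$, and a small perturbation cannot lower the rank. If $\xi$ is the indicator of a blind row, we get a second rank-$r$ matrix that fits the observations. This proves the first claim.

If instead $\xi$ has independent uniform signs, then, given $\Omega$, its signs on the blind rows are independent of the observations. So any algorithm recovers $M+s\xi w^T$ with probability at most $2^{-\sqrt n}+o(1)$ on average over $\xi$. The same bound then holds for some fixed $\xi$.

(2) A nonzero block has $\nu=O(r_{ij})$ and $b=O(r_{ij}^2)$. Proposition~\ref{prop:one} therefore requires $(n_i+m_j)p_{ij}$ to exceed a quantity that is $O(r_{ij}\log n+r_{ij}^6)=O(r_{ij}\log n)$. This holds for large $C$, because
\[
(n_i+m_j)\,p_{ij}\ge N\Pi_{ij}/n\ge Cr_{ij}\log n .
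\]
There are boundedly many blocks, so with probability $1-O(n^{-4})$ all of them converge. The layer assembled in Section III then converges to $M$.
\end{proof}

\subsection{Memory-Limited Regime}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
This is the fractional knapsack problem \cite{dantzig}. A singular value $\sigma$ of block $(i,j)$ costs $\gamma_{ij}$ and is worth $\omega_{ij}\sigma^2$. Buy singular values in decreasing order of worth per cost, breaking ties within a block by index, until $B$ is spent. The last purchase may be fractional. Let $\lambda$ be the last ratio used and $d_{ij}^*$ the amount bought from block $(i,j)$.

Then $\omega_{ij}g_{ij}^2\ge\lambda\gamma_{ij}$ to the left of $d^*_{ij}$, and $\omega_{ij}g_{ij}^2\le\lambda\gamma_{ij}$ to the right. This is the stated condition. For any $d^*$ satisfying it with total cost $B$, and any feasible $d$,
\[
\mathcal L(d)-\mathcal L(d^*)=\sum_{ij}\int_{d_{ij}}^{d^*_{ij}}\omega_{ij}g_{ij}^2\ \ge\ \lambda\sum_{ij}\gamma_{ij}(d^*_{ij}-d_{ij})\ \ge\ 0.\qedhere
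\]
\end{proof}

\end{document}
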